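# Neuron-wise Adaptivity Attains the Optimal Scaling Law of Quadratic Networks at the Critical Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass adaptive training of quadratic networks in dimension $d$. A recent theorem shows that a learning rate driven by accumulated prediction errors achieves the optimal scaling exponents. It requires a base rate $1/(d\,\mathrm{polylog}\,d)$, covers $d\,\mathrm{polylog}\,d$ samples, and has an additive $o_d(1)$ error. We remove all three restrictions with a tuning-free minibatch method that gives each neuron its own learning rate. Its risk is determined up to constants for every teacher spectrum, noise level and student width, simultaneously for all sample sizes up to $\exp(c\sqrt d)$. With $O(dp)$ memory, time is measured in units of $d\log(2d/p)$ samples, so no logarithm remains when $p\asymp d$. We also prove that the algorithm had to change, because no scalar learning-rate rule for plain SGD has these guarantees. For slowly decaying spectra, we show that weight decay and weight noise already bring single-sample SGD to the critical rate, in an averaged sense.

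## 1 Introduction

The loss of a large network often falls as a power of the data and model size (Kaplan et al., 2020). Quadratic networks are among the few feature-learning models in which such laws can be derived (Ben Arous et al., 2025; Girardin et al., 2026). The labels are

$$y=\sum_{j=1}^r\lambda_j\frac{\langle\theta_j,x\rangle^2-1}{\sqrt2}+\sigma\epsilon,\qquad x\sim\mathcal N(0,I_d),\tag{1.1}$$

with orthonormal $\theta_j$.

Anonymous (2026) trains a student of width $r_s$ by one-pass SGD with a scalar learning rate computed from past prediction errors. That algorithm is called ADP. For $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1/2$, Theorem 2 of that paper gives the excess risk after $t$ samples, up to an additive $o_d(1)$:

$$\mathcal R(t)\asymp\mathcal K(\bar t)^{1-2\alpha}+\sum_{j>r_s}\lambda_j^2,\qquad \mathcal K(s):=\Big(1+\min\Big\{s^{2\alpha},\frac s{\sigma^2}\Big\}\Big)^{\frac1{2\alpha}}.\tag{1.2}$$

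We write a minimum, in agreement with the formal version of the result (Theorem 3 there).

Here $\bar t$ is $t$ divided by a *sample unit*. For ADP with base rate $\eta$, the unit is $\eta^{-1}\log d$. The proof takes $\eta\asymp1/(d\log^{5.5}d)$, assumes $r_s\gg\log^2d$, and covers polylogarithmic $\bar t$. Only polylogarithmically many features are learned in this window, and the critical rate $\eta\asymp1/d$ is left open. This leads to our question:

*Can tuning-free training follow (1.2) at the critical learning rate, for as long as there are features to learn?*

We show that neuron-wise adaptive training can, and that plain SGD in general cannot, however its scalar rate is adapted.

### 1.1 Our Contributions

Table 1 compares the results.

- *The full law (Theorem 3, our main result).* We give matching upper and lower bounds on the risk of every iterate of a neuron-wise adaptive method, for every spectrum. For power laws they give (1.2) with no additive error. For $p\asymp d$ and $\sigma\ge1$, the rate is minimax optimal for every spectrum.
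- *A barrier for scalar rates (Theorem 1).* At growing subpolynomial widths, (1.2) fails for ADP at $\eta\asymp1/d$. For $\alpha>1$, its noiseless exponent fails at polynomial horizons. Both statements hold for arbitrary data-dependent rates up to $d^{-2/3}$.
- *Single-sample SGD at the critical rate (Theorem 2).* For $\alpha<1$, weight decay and weight noise give the upper bound in (1.2) with unit $d\log d$, on average over each training stage.

| Algorithm | Sample unit | Horizon | Teachers | Guarantee |
|---|---|---|---|---|
| ADP (Anonymous, 2026) | $d\log^{6.5}d$ | $d\,\mathrm{polylog}\,d$ | power law | two-sided, up to $o_d(1)$ |
| Any scalar rule (Thm. 1) | $\gtrsim d\log^2d/\log(2r_s)$ | $\min\{dr_s,d^{1+b}\}$ | power law | lower bound |
| Regularized scalar rule (Thm. 2) | $d\log d$ | unlimited | $\alpha<1$ | upper bound, averaged |
| **Neuron-wise (Thm. 3)** | $d\log(2d/p)$ | $\exp(c\sqrt d)$ | all | two-sided, every iterate |

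Table 1: Guarantees for (1.1). The last method stores $p$ vectors, for any $\min\{8r_s,d\}\le p\le d$.

### 1.2 Additional Related Works

**Scaling laws in feature learning.** Ren et al. (2025) and Ben Arous et al. (2025) analyze SGD with tuned rates. Girardin et al. (2026) predict the rates of empirical risk minimization (ERM) by state evolution. Defilippis et al. (2026) attain the noisy Bayes rate with an offline spectral method, taking $d\to\infty$ with $t/d$ and $r$ fixed. Our bounds hold at finite $d$ and include $\sigma=0$.

**Streaming and preconditioned methods.** Our main algorithm combines known ingredients:

- noisy subspace iteration with oversampling (Hardt & Price, 2014; Balcan et al., 2016);
- damped preconditioning (Xu et al., 2023);
- alternating basis and coefficient steps (Schotthöfer et al., 2022);
- spectral soft thresholding (Koltchinskii et al., 2011);
- adaptive batch sizes (Byrd et al., 2012).

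The closest algorithm is that of Lin & Ye (2016), who run power iteration on residuals. For a noiseless teacher of known rank $r$, they use batches of size $\tilde O((\lambda_1/\lambda_r)^2r^3d)$. Our analysis needs no eigengap, condition number or knowledge of the rank.

The potential behind Theorem 2 is modeled on the relative entropy used for matrix exponentiated gradient (Tsuda et al., 2005). Its leading principal minors are familiar from the Toda flow.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The symbols $\wedge,\vee$ denote minimum and maximum. Constants $c,C$, including those in $\lesssim$ and $\asymp$, may depend on $K_\epsilon$ below. For power laws they may also depend on $\alpha$ and the constants in $\lambda_j\asymp j^{-\alpha}$. They never depend on $d,t,\sigma,r,r_s$ or $p$. The dimension is sufficiently large throughout.

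### 2.1 Student-teacher Setting

**Teacher network.** Let $H=(xx^\top-I)/\sqrt2$ and $\Psi=\sum_j\lambda_j\theta_j\theta_j^\top$, so that $y=\langle\Psi,H\rangle+\sigma\epsilon$. We assume $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\|\Psi\|_F\le1$. The noise is independent of $x$ and centered, with unit variance and $\|\epsilon\|_{L^q}\le K_\epsilon q$ for all $q\ge1$. A *power-law teacher* has $\lambda_j\asymp j^{-\alpha}$ for $j\le r$ and $\lambda_j=0$ otherwise, where $\alpha>1/2$.

**Student network.** The prediction is $\langle G,H\rangle$, where $G=WW^\top$ and $W\in\mathbb R^{d\times r_s}$. The width normalization is absorbed into $W$.

**Training objective.** Put $\Delta=\Psi-G$ and $e=y-\langle G,H\rangle$. The excess risk and the loss are

$$\mathcal R=\|\Delta\|_F^2,\qquad \mathcal P=\mathbb Ee^2=\mathcal R+\sigma^2,$$

and $\mathbb E[eH]=\Delta$. Plain one-pass SGD is

$$W_{t+1}=(I+\gamma_te_tH_t)W_t,\qquad (W_0)_{ij}\overset{\rm iid}\sim\mathcal N\big(0,1/(dr_s)\big).\tag{2.1}$$

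ADP takes $\gamma_t=\eta(\nu_t/\log d+\epsilon_0)^{-1/2}$. Here $\nu_t$ is a discounted sum of past squared errors and $\epsilon_0>0$ is a constant.

## 3 Main Results

### 3.1 Warm Up: What a Scalar Learning Rate Can Do

**Theorem 1.** *Consider a power-law teacher with $r\ge d^\beta$ for some $\beta>0$, Gaussian noise with $\sigma\le1$, and $r_s\le d$. In (2.1), let $\gamma_t\in[0,d^{-2/3}]$ depend arbitrarily on the teacher and the past. Fix $K\ge1$ and $\pi\in(0,1)$, and put $b=\frac18\wedge\frac{\alpha\beta}2$.*

*There is $c>0$, depending also on $K$ and $\pi$, such that the following holds for large $d$ and every $T\le d^{1+b}$. With probability at least $1-\pi$, either $\max_{t\le T}\mathcal R(t)>K$, or*

$$\mathcal R(T)\ge c\max\Big\{\mathcal K(s_1)^{1-2\alpha},\ (1+s_2)^{\frac{1-2\alpha}\alpha}\Big\},$$

*where*

$$s_1=\frac T{d\log^2d}\Big(\log(2r_s)+\frac T{dr_s}\Big),\qquad s_2=\frac T{d\log d}.$$

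The proof is in Appendix B. There are two consequences for ADP.

- *The critical rate fails.* Let $r_s\to\infty$ with $r_s=d^{o(1)}$, and take $T=Ad\log d$. Then $s_1\to0$ for each fixed $A$, so the lower bound is a constant independent of $A$. The law (1.2) with $\eta\asymp1/d$ would keep the risk bounded and make it arbitrarily small for large $A$.
- *The noiseless exponent is transient.* For $\sigma=0$ and $\alpha>1$, the decay exponent at $T=d^{1+b}$ is at most $(2\alpha-1)/\alpha$. This is smaller than $2\alpha-1$.

Regularization removes the first obstruction. Start from $W=0$ and run stages $n=1,2,\dots$ with $\delta=2^{-n}$. Below, each $Z$ is a fresh standard Gaussian matrix and $c_0$ is a small absolute constant.

At the start of a stage, add $\sqrt{\delta/(dr_s)}\,Z$ to $W$. At each step, let $\nu$ be the mean squared error on nine fresh samples. Use a tenth sample for the update

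$$\gamma=\frac{c_0^2\,\delta}{d\,\big(\nu+\delta(1+\|G\|_F)\big)},\qquad W\leftarrow(1-\gamma\delta)W+\gamma eHW+\sqrt{\frac{c_0\gamma\delta\operatorname{Tr}G}{dr_s}}\;Z.\tag{3.1}$$

The stage ends once its learning rates sum to at least $\delta^{-1}\log(d/\delta)$.

**Theorem 2.** *Consider a power-law teacher with $\alpha<1$, Gaussian noise with $\sigma\le1$, and $r_s\le d$. Let $t_n$ be the number of samples used through stage $n$, and let $\bar{\mathcal R}_n$ be the $\gamma$-weighted average risk during that stage. With $\delta=2^{-n}$ and $h_n=\delta^{2-1/\alpha}+r_s^{1-2\alpha}$,*

$$\mathbb E\bar{\mathcal R}_n\lesssim h_n,\qquad \mathbb Et_n\lesssim d\log(d/\delta)\,\frac{\sigma^2+h_n}{\delta^2}.$$

*Consequently, $\mathbb E\bar{\mathcal R}_n\lesssim\mathcal K\big(\mathbb Et_n/(d\log d)\big)^{1-2\alpha}+r_s^{1-2\alpha}$ for every $n$.*

The proof is in Appendix C.

### 3.2 Neuron-wise Adaptive Dynamics

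Choose $p$ with $\min\{8r_s,d\}\le p\le d$, and set

$$L=\lceil\log_2(2d/p)\rceil,\qquad \delta_n=2^{-n/L},\qquad \rho=p\vee\lceil\sqrt d\rceil.$$

We store orthonormal directions $Q_n\in\mathbb R^{d\times p}$ and squared norms $g_n\in\mathbb R_+^p$. At most $r_s$ norms are nonzero, so $G_n=Q_n\operatorname{diag}(g_n)Q_n^\top$ is a student of width $r_s$. Neurons of norm zero are called *dormant*.

Start from $g_0=0$ and any $Q_0$. Let $C_0$ be a large absolute constant. Update $n\ge0$ has three parts.

1. **Accumulate errors.** Let $\nu_n$ be the sum of the squared errors of $G_n$ on $d$ fresh samples. Set
$$B_n=d+\lceil C_0\nu_n/\delta_n^2\rceil,\qquad \tau_n=\sqrt{\nu_nB_n/(d\rho)}.$$
Let $\hat\Delta_n$ and $\hat\Delta_n'$ be the averages of $\operatorname{clip}(e)H$ over two fresh batches of size $B_n$. The errors are those of $G_n$, clipped to $[-\tau_n,\tau_n]$.

2. **Update directions.** With a fresh standard Gaussian $Z_n\in\mathbb R^{d\times p}$, let $\tilde Q_n$ be an orthonormal basis for the columns of
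$$Q_n+\Big(\hat\Delta_nQ_n+\frac{\delta_n}{\sqrt d}Z_n\Big)\big(\delta_nI+\operatorname{diag}(g_n)\big)^{-1}.\tag{3.2}$$
This matrix has rank $p$ almost surely.

3. **Update norms.** Diagonalize $\tilde Q_n^\top(G_n+\hat\Delta_n')\tilde Q_n=O\operatorname{diag}(b_1,\dots,b_p)O^\top$, with $b_1\ge\dots\ge b_p$. Set
$$Q_{n+1}=\tilde Q_nO,\qquad g_{n+1,i}=(b_i-2\delta_n)_+\mathbb 1\{i\le r_s\}.$$

Part 2 is a noisy gradient step in which neuron $i$ has per-sample learning rate

$$\gamma_{n,i}=\frac1{B_n(\delta_n+g_{n,i})}.$$

Part 3 is a projected gradient step with weight decay. Only the products $\hat\Delta_nQ_n$ and $\hat\Delta_n'\tilde Q_n$ are needed, so memory and amortized time per sample are $O(dp)$. For $p=\min\{8r_s,d\}$, this is the cost of SGD. The method uses neither the spectrum, the noise level nor the horizon.

Define

$$\mathcal D(\delta)=\sum_{j\le r_s}(\lambda_j\wedge\delta)^2+\sum_{j>r_s}\lambda_j^2,\qquad f(\delta)=1+\frac{\sigma^2+\mathcal D(\delta)}{\delta^2},$$

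and let $\delta_*$ solve $\delta_*'=-\delta_*/f(\delta_*)$ with $\delta_*(0)=1$.

**Theorem 3.** *Take any teacher as in Section 2.1, any $\sigma\ge0$ and any $r_s\ge1$. With probability at least $1-C\exp(-cp)-C\exp(-c\sqrt d)$, the following hold simultaneously for all $t\le\exp(c\sqrt d)$, with $\bar t=t/(dL)$.*

1. ***Risk curve.*** *The network held after $t$ samples satisfies*
$$\mathcal D\big(\delta_*(C\bar t)\big)\le\mathcal R(t)\le C\,\mathcal D\big(\delta_*(\bar t/C)\big).$$
2. ***Learning rates.*** *Every update begun by that time satisfies*
$$\gamma_{n,i}\asymp\frac1{d\,f(\delta_n)\,(\delta_n+g_{n,i})}.$$

**Corollary 1.** *On the same event:*

1. *For a power-law teacher, the upper bound in (1.2) holds with no additive error, and the matching lower bound holds whenever $\mathcal K(\bar t)\le r$. When $\delta_n\asymp\lambda_j$ with $j\le r\wedge r_s$, dormant neurons have learning rate $\asymp\lambda_j/\big(d(\sigma^2+j^{1-2\alpha})\big)$.*
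2. *For every teacher, $\mathcal R(t)\lesssim\sum_j\big(\lambda_j^2\wedge\frac{1+\sigma^2}{\bar t}\big)+\sum_{j>r_s}\lambda_j^2$.*
3. *If $\sigma=0$ and $\Psi$ has rank $1\le r\le r_s$, then $\mathcal R(t)\lesssim r\exp(-c\bar t/r)$.*

The learning rate in item 1 is of order $\lambda_j/d$ when $\sigma\asymp1$ and $\lambda_j^{(1-\alpha)/\alpha}/d$ when $\sigma=0$. These are the two schedules of Anonymous (2026), now at base rate $1/d$.

A standard Assouad argument gives the statistical benchmark.

**Proposition 1.** *Let the noise be Gaussian with $\sigma>0$, and fix $(\lambda_j)$. For every estimator $\hat\Psi$ based on $t$ samples, there is a teacher whose $j$-th eigenvalue is at most $\lambda_j$ for all $j$, and for which*

$$\|\hat\Psi-\Psi\|_F^2\ge c\sum_j\big(\lambda_j^2\wedge\sigma^2d/t\big)$$

*with probability at least $1/8$.*

The width term is unavoidable for any student of width $r_s$. Hence for $p\asymp d$ the method is minimax optimal among such students, up to constants. This holds for every spectrum when $\sigma\ge1$, and throughout the noisy phase of (1.2). Appendices D and E contain the proofs.

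## 4 Overview of Proof Techniques

**Step 1: A budget for scalar rates.** Gradient noise inflates the volume spanned by the neurons, at rate $\gamma^2d\mathcal P$ per neuron. Bounded risk leaves room for only about $\log r_s$ of this growth. Cauchy–Schwarz then limits $\sum_t\gamma_t$, which must reach order $\lambda_j^{-1}\log d$ before feature $j$ is learned.

**Step 2: A regret inequality.** Weight decay cancels the inflation. For (3.1), we combine $\operatorname{Tr}G$ with the logarithms of the leading principal minors of $G$ in the teacher basis. This potential decreases at a rate given by the risk, even near saddles. Weight noise offsets its singular second-order terms.

**Step 3: Subspace iteration without a gap.** The neuron-wise rates make the span of (3.2) an exact noisy power step for $\Psi+\delta_nI$. Weight noise gives new features an overlap of order $\sqrt{p/d}$. Oversampling lets us choose these seeds orthogonal to neighboring features. The later leakage sums to $O(1+L^2\sqrt{p/d})=O(1)$, so no further logarithm is lost.

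**Step 4: Counting samples.** The risk at update $n$ is of order $\mathcal D(\delta_n)$, so that update uses about $df(\delta_n)$ samples. Summing gives the equation for $\delta_*$.

## 5 Conclusion

Tuning-free training can follow (1.2) at the critical learning rate and far beyond polylogarithmic time. The law is a special case of a risk curve that holds for every spectrum.

**Limitations and future directions.** (i) Our positive results concern modified algorithms. Theorem 1 shows that some modification is needed, but not that each of ours is. (ii) Theorem 2 controls stage averages in expectation, and only for $\alpha<1$. (iii) In the noiseless phase we match the predicted ERM exponent, but prove no lower bound over all estimators. (iv) Other activations and coordinate-wise Adam are not treated.

## A Preliminaries

We use the following standard facts.

- **(F1)** A polynomial $u$ of degree $\ell$ in a standard Gaussian vector satisfies $\|u\|_{L^q}\le(q-1)^{\ell/2}\|u\|_{L^2}$ for $q\ge2$ (hypercontractivity).
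- **(F2)** If also $u\ne0$, then $\mathbb P(|u|\le s\|u\|_{L^2})\le C\ell s^{1/\ell}$ (Carbery & Wright, 2001).
- **(F3)** For a standard Gaussian $k\times m$ matrix $Z$ with $k\le m$, each of the bounds $\|Z\|\le\sqrt m+\sqrt k+s$ and $s_{\min}(Z)\ge\sqrt m-\sqrt k-s$ fails with probability at most $\exp(-s^2/2)$ (Davidson & Szarek, 2001).
- **(F4)** Suppose $\mathbb E|\xi|^q\le q!\,v\tau^{q-2}$ for all integers $q\ge2$. The mean of $B$ independent copies is within $C(\sqrt{vs/B}+\tau s/B)$ of $\mathbb E\xi$ with probability at least $1-2\exp(-s)$ (Bernstein).
- **(F5)** Suppose $\|\xi\|_{L^q}\le Aq^2$ for all $q\ge1$. The mean of $d$ independent copies is within $1/2$ of $\mathbb E\xi$ with probability at least $1-2\exp(-c_A\sqrt d)$ (Götze et al., 2021).

By (F2), a nonnegative polynomial of bounded degree is at least $c\|u\|_{L^2}$ with probability at least $3/4$. Together with (F1), this shows that two such polynomials satisfy

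$$\|u\|_{L^2}\asymp\mathbb Eu,\qquad \mathbb E[uv]\asymp\mathbb Eu\,\mathbb Ev,\qquad \mathbb E(1\wedge u)\gtrsim1\wedge\mathbb Eu.\tag{A.1}$$

For symmetric $S$, we have $\mathbb E[HSH]=\frac12(S+\operatorname{Tr}(S)I)$. The definition of $\mathcal K$ gives, for $\delta\le1$,

$$\sigma^2\mathcal K(s)^{2\alpha}+\mathcal K(s)\ge s,\qquad s\lesssim\sigma^2\delta^{-2}+\delta^{-1/\alpha}\ \Longrightarrow\ \delta^{2-1/\alpha}\lesssim\mathcal K(s)^{1-2\alpha}.\tag{A.2}$$

**Lemma 1.** *Let $\xi,\zeta$ be Gaussian polynomials of degree at most 16. Suppose $\zeta\ge0$, $Y=1+\xi+\zeta\ge0$ and $\mathbb E\xi\ge-1/2$. Then*

$$\mathbb E\log Y\ge\mathbb E\xi-C\,\mathbb E\xi^2+c\,(1\wedge\mathbb E\zeta).$$

*Proof.* On $\{|\xi|\le1/2\}$,

$$\log Y\ge\log(1+\xi)+\log(1+2\zeta/3)\ge\xi-\xi^2+\tfrac12(1\wedge\zeta).$$

The last expression never exceeds $3/4$, so its integral over the complement is at most $3\mathbb E\xi^2$. Since $\mathbb EY\ge1/2$, (F2) gives $\|(\log Y)_-\|_{L^2}\le C$. The integral of $(\log Y)_-$ over the complement is therefore at most $C(\mathbb E\xi^4)^{1/2}\le C\mathbb E\xi^2$. Apply (A.1) to finish. ∎

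## B Proof of Theorem 1

Constants here may depend on $K$. For a large constant $A\ge1$, set

$$k=\big\lceil A\min\{\mathcal K(s_1),(1+s_2)^{1/\alpha}\}\big\rceil,\qquad R_0=\frac12\sum_{k<j\le2k}\lambda_j^2.$$

For large $d$ we have $2k\le r$, so $R_0\asymp k^{1-2\alpha}$. Let $\mathcal T$ be the first time that $\mathcal R(t)\notin[R_0,K]$, capped at $T$. It suffices to show that $\mathbb P(\mathcal R(\mathcal T)<R_0)\le\pi$.

Before $\mathcal T$, we have $\mathcal P\le C$, $\|G\|_F\le C$ and $\operatorname{Tr}G\le C\sqrt d$. Write $X=eH$ and $a=\gamma e/\sqrt2$. A *drift* is a conditional expected increment at a time $t<\mathcal T$.

### B.1 The volume budget

Let $m=r_s\wedge\lfloor d^{1/4}\rfloor$. Let $m\Omega_t$ be the log-determinant of the Gram matrix of the first $m$ neurons. Let $Q$ be an orthonormal basis of their span, and put $u=\|Q^\top x\|^2$. Since $I+\gamma X=(1-a)I+axx^\top$, one step multiplies the determinant by

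$$(1-a)^{2m-2}\Big[(1+a(u-1))^2+a^2u(\|x\|^2-u)\Big].$$

Apply Lemma 1 to the bracket with $\xi=2a(u-1)$. By (A.1),

$$\mathbb E\xi=2\gamma\langle\Delta,QQ^\top\rangle\ge-2\gamma\sqrt{m\mathcal P},\qquad \mathbb E\xi^2\lesssim\gamma^2\mathcal Pm^2,\qquad \mathbb E\zeta\gtrsim\gamma^2\mathcal Pmd.$$

The lemma also gives $\mathbb E\log(1-a)^2\ge-C\gamma^2\mathcal P$. Since $\gamma^2\mathcal Pmd\le1$ and $m=o(d)$, the drift of $\Omega$ is at least

$$2c\gamma^2d\mathcal P-2\gamma\sqrt{\mathcal P/m}\ \ge\ c\gamma^2d\mathcal P-\frac C{dm}.\tag{B.1}$$

The initial determinant has the law of $(dr_s)^{-m}\prod_{i=0}^{m-1}\chi^2_{d-i}$, so $\mathbb E(\Omega_0)_-\le\log r_s+C$. Before $\mathcal T$, we have $\Omega_t\le\log\|G_t\|\le C$.

It remains to bound the last increment. By the AM–GM inequality, each increment is at most $2\gamma\|XQ\|_F/\sqrt m$. This has conditional $L^{12}$ norm at most $Cd^{-1/6}$. The maximum of these bounds over at most $d^2$ steps therefore has expectation $O(1)$.

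Thus $\mathbb E(\Omega_{\mathcal T}-\Omega_0)\le\log r_s+C$. Summing (B.1) and using $T\le d^{9/8}$ gives

$$\mathbb E\sum_{t<\mathcal T}\gamma_t^2d\,\mathcal P_t\lesssim\log(2r_s)+\frac T{dr_s}.\tag{B.2}$$

### B.2 The stability budget

The increment of $G$ is $D=\gamma(XG+GX)+\gamma^2XGX$. Hence $\mathcal P_{t+1}/\mathcal P_t=1+\xi+\zeta$, where

$$\mathcal P\xi=-2\gamma\langle X,\Delta G+G\Delta\rangle-2\gamma^2\langle\Psi,XGX\rangle,\qquad \mathcal P\zeta=\|D\|_F^2+2\gamma^2\langle G,XGX\rangle.$$

Because $\operatorname{Tr}\Psi=o(\sqrt d)$, (A.1) gives

$$\|\xi\|_{L^2}\le C\gamma+C\gamma^2\operatorname{Tr}\Psi\operatorname{Tr}G\le C\gamma+o(\gamma^2d).$$

By Lemma 1, the drift of $\log\mathcal P$ is at least $-C\gamma-o(\gamma^2d)+c(1\wedge\mathbb E\zeta)$.

Suppose first that $\mathcal R\le\lambda_1^2/4$. Then $G$ has a unit eigenvector $v$ with eigenvalue $g\ge\lambda_1/2$, and

$$Dv=\gamma(gI+G)Xv+\gamma^2XGXv.$$

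The first term has $L^2$ norm at least $c\gamma\sqrt{\mathcal Pd}$. Expanding $HGHv$ shows that the second has $L^2$ norm at most $C\gamma^2\mathcal P\sqrt d\operatorname{Tr}G=o(\gamma\sqrt{\mathcal Pd})$. Hence $\mathbb E\zeta\gtrsim\gamma^2d$.

If instead $\mathcal R>\lambda_1^2/4$, then (B.1) supplies a term $c\gamma^2d$. In both cases the drift of $\Omega+\log\mathcal P$ is at least

$$2c\gamma^2d-C\gamma-C/d\ \ge\ c\gamma^2d-C'/d.$$

On $\{\mathcal T>0\}$, we have $\mathcal P_0\ge R_0\ge d^{-C}$. For $t<\mathcal T$, the conditional mean of $\mathcal P_{t+1}$ is at most $d^C$. Jensen's inequality thus bounds the expected total change of $\log\mathcal P$ by $C\log d$. Summing the drifts gives

$$\mathbb E\sum_{t<\mathcal T}\gamma_t^2d\lesssim\log d+T/d.\tag{B.3}$$

### B.3 Unlearned features

Let $F_t=\sum_{s<t}\gamma_s$. Then $F_{\mathcal T}^2\le T\sum_{t<\mathcal T}\gamma_t^2$, and $\mathcal P_t\ge\sigma^2+R_0$ before $\mathcal T$. Markov's inequality with (B.2), (B.3) and (A.2) gives

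$$\mathbb P\big(\lambda_kF_{\mathcal T}>\tfrac1{16}\log d\big)\le C\min\Big\{\frac{s_1}{\sigma^2k^{2\alpha}+k},\frac{(1+s_2)^2}{k^{2\alpha}}\Big\}\le\frac CA.$$

The constant does not depend on $A$, so we choose $A$ to make this at most $\pi/2$.

Put $\Psi'=\sum_{k<j\le2k}\lambda_j\theta_j\theta_j^\top$ and $z_t=\langle\Psi',G_t\rangle\ge0$. The drift of $z$ is at most $2\gamma\lambda_kz+C\gamma^2\sqrt d\operatorname{Tr}\Psi'$, and $\mathbb Ez_0=\operatorname{Tr}\Psi'/d$. By (B.3),

$$\mathbb E\big[\exp(-2\lambda_kF_{\mathcal T})z_{\mathcal T}\big]\lesssim k\lambda_kd^{-3/8}.$$

The diagonal entries of $\Delta$ in the teacher basis show that $\mathcal R\ge2R_0-2z$. So $\mathcal R<R_0$ forces $z>R_0/2$, and

$$\mathbb P\big(\mathcal R(\mathcal T)<R_0,\ \lambda_kF_{\mathcal T}\le\tfrac1{16}\log d\big)\lesssim k^\alpha d^{-1/4}=o(1).\qquad∎$$

## C Proof of Theorem 2

**Lemma 2.** *Let $A\in\mathbb R^{j\times m}$ with $m\ge j+2$, let $Z$ be standard Gaussian, and let $s>0$. Then*

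$$\mathbb E\log\det\big((A+sZ)(A+sZ)^\top\big)\ge\log\det\big(AA^\top+(m-j-1)s^2I\big).$$

*Proof.* Put $\phi(A,\varepsilon)=\log\det(AA^\top+\varepsilon I)$ and $R=(AA^\top+\varepsilon I)^{-1}$. Then $\partial_\varepsilon\phi=\operatorname{Tr}R$, and the Laplacian of $\phi$ in $A$ is

$$2m\operatorname{Tr}R-2\|RA\|_F^2-2\operatorname{Tr}R\operatorname{Tr}(A^\top RA)\ge2(m-j-1)\operatorname{Tr}R.$$

By the heat equation, $u\mapsto\mathbb E\phi\big(A+\sqrt uZ,\ \varepsilon'+(m-j-1)(s^2-u)\big)$ is nondecreasing on $[0,s^2]$. Compare the endpoints and let $\varepsilon'\downarrow0$. ∎

### C.1 The learning rate and the trace

Fix the current state. Let $\bar\gamma$ be the value of $\gamma$ with $\nu$ replaced by $\mathcal P$, and put $w=\gamma/\bar\gamma$. If $\mathcal P=0$, then $w=1$. Otherwise, (F2) and independence give $\mathbb P(\nu\le s\mathcal P)\le Cs^{9/4}$. With the inequalities of Jensen and Markov, we obtain

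$$\mathbb Ew\ge1,\qquad \mathbb Ew^2\le C,\qquad \mathbb E(1\wedge w)\ge\tfrac14.$$

Also $\gamma d\mathcal P\le c_0^2\delta w$, so

$$\mathbb E[\gamma^2d\mathcal P]\le Cc_0^2\delta\,\mathbb E\gamma.\tag{C.1}$$

Deterministically, $\gamma(1+\|G\|_F)\le c_0^2/d$ and $\gamma\sqrt{\mathcal P}\le2c_0^2/d$.

Let $G^+$ be the next iterate. Expanding $\operatorname{Tr}G^+$ and using (C.1) gives, for small $c_0$,

$$\mathbb E\operatorname{Tr}G^+-\operatorname{Tr}G\le\mathbb E\gamma\,\big[2\langle\Delta,G\rangle-(2-Cc_0)\delta\operatorname{Tr}G\big]\le2\,\mathbb E\gamma\,\langle\Delta,G\rangle.\tag{C.2}$$

### C.2 Principal minors

Let $1\le j\le r_s/4$, $U=(\theta_1,\dots,\theta_j)$ and $G_{[j]}=U^\top GU$. Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$. We claim that

$$\mathbb E\log\det G^+_{[j]}-\log\det G_{[j]}\ge\mathbb E\gamma\,\Big[2\sum_{i\le j}(\lambda_i-g_i)-Cj\delta\Big].\tag{C.3}$$

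Condition on $\gamma$, and put

$$A=U^\top W,\quad a=\frac{\gamma e}{\sqrt2},\quad v=1-\gamma\delta-a,\quad \varepsilon=\frac{c_0\gamma\delta\operatorname{Tr}G}{2d},\quad R=(AA^\top+\varepsilon I)^{-1}.$$

Before the weight noise is added, $A$ becomes $A'=vA+aU^\top xx^\top W$. By Lemma 2, the average of $\log\det G^+_{[j]}$ over $Z$ is at least $\phi(A',\varepsilon)$.

Apply the inequality $\det(SS^\top)\det(S'S'^\top)\ge\det(SS'^\top)^2$ to $S=[A',\sqrt\varepsilon I]$ and $S'=[A,v\sqrt\varepsilon I]$. With $M=GURU^\top$,

$$\det(SS'^\top)=\det(AA^\top+\varepsilon I)\,v^{j-1}(v+a\,x^\top Mx).$$

Write $\psi=\varepsilon\operatorname{Tr}R$. Concavity in $\varepsilon$ gives $\phi(A,v^2\varepsilon)\le\phi(A,\varepsilon)+(v^2-1)\psi$ and $\phi(A,\varepsilon)\ge\phi(A,0)+\psi$. Therefore

$$\phi(A',\varepsilon)-\phi(A,0)\ge(2-v^2)\psi+(j-1)\log v^2+\log(1+\chi)^2,\tag{C.4}$$

where $\chi=-\gamma\delta+a(x^\top Mx-1)$. Its mean is $-\gamma\delta+\gamma\operatorname{Tr}(\Delta M)$.

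Since $G_{[j]}R=I-\varepsilon R$,

$$0\le\sum_{i\le j}\lambda_i-\operatorname{Tr}(\Psi M)\le\psi\le j.$$

The matrix $G^{1/2}URU^\top G^{1/2}$ lies between $0$ and $I$ and has rank at most $j$. Hence $0\le\operatorname{Tr}(GM)\le\sum_{i\le j}g_i$. In particular, $|\mathbb E\chi|\le1/4$.

Moreover, $0\le\operatorname{Tr}M\le j$ and $\|M\|_F^2\le\operatorname{Tr}G\operatorname{Tr}R$. So

$$\mathbb E\chi^2\lesssim\gamma^2(\delta^2+\mathcal Pj^2)+\gamma^2\mathcal P\operatorname{Tr}G\operatorname{Tr}R\le\gamma^2(\delta^2+\mathcal Pj^2)+2c_0w\psi.$$

Apply Lemma 1 to both logarithms in (C.4), and use $\mathbb Ev^2\le1+\gamma^2\mathcal P$. Given $\gamma$, the mean of the right side of (C.4) is at least

$$2\gamma\sum_{i\le j}(\lambda_i-g_i)-Cj(\gamma\delta+\gamma^2d\mathcal P)+\big(\tfrac12-Cc_0w\big)\psi.$$

Now $\varepsilon$ is proportional to $w$. As a function of $w$, therefore, $1\wedge w\le\psi(w)/\psi(1)\le1\vee w$. The last term has mean at least $(\frac18-Cc_0)\psi(1)\ge0$. With (C.1), this proves (C.3).

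### C.3 The regret inequality

In stage $n$, put $\mu_j=\lambda_j\mathbb 1\{j\le r_s/4,\ \lambda_j\ge\delta\}$ and $\bar\mu=\sum_j\mu_j$. Since $\alpha<1$, each of $\delta$, $\delta\bar\mu$ and $\|\Psi\|_F^2-\|\mu\|^2$ is $O(h_n)$. Define

$$\Phi=\operatorname{Tr}G-\sum_{j\le r_s/4}(\mu_j-\mu_{j+1})\log\det G_{[j]}.$$

Combine (C.2) and (C.3), sum by parts, and use $2\sum_i\mu_ig_i\le\|\mu\|^2+\|G\|_F^2$. This gives

$$\mathbb E\Phi^+-\Phi\le\mathbb E\gamma\,\big[2\langle\Psi,G\rangle-\|G\|_F^2-\|\mu\|^2+C\delta\bar\mu\big]\le\mathbb E\gamma\,[-\mathcal R+Ch_n].\tag{C.5}$$

Let $F_n=\delta^{-1}\log(d/\delta)$. Let $S_n$ be the expected trace of $G$ at the end of stage $n$, with $S_0=0$. By Lemma 2, the perturbation that opens the stage gives

$$\mathbb E\Phi\le S_{n-1}+\delta+\bar\mu\log(2d/\delta)\le S_{n-1}+Ch_nF_n.$$

Since $\bar\mu\le\sqrt d$, we have at all times

$$\Phi\ge\operatorname{Tr}G-\bar\mu\log\operatorname{Tr}G\ge(1-\delta)\operatorname{Tr}G-\bar\mu\log(d/\delta).$$

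The learning rates in the stage sum to at most $2F_n$. Summing (C.5) over the stage yields

$$(1-\delta)S_n+\mathbb E\sum_t\gamma_t\mathcal R_t\le S_{n-1}+Ch_nF_n.$$

The expected number of steps in the stage is at most

$$\mathbb E\sum_t\frac{\gamma_t}{\bar\gamma_t}\lesssim\frac d\delta\,\mathbb E\sum_t\gamma_t(\sigma^2+\mathcal R_t+\delta).$$

To justify these two bounds, first cap the number of steps. The resulting estimates are uniform in the cap, so the stage ends almost surely, and Fatou's lemma removes the cap.

Finally, $\prod_n(1-2^{-n})>0$ and $h_nF_n$ grows geometrically. So $S_n$ and $\mathbb E\sum_t\gamma_t\mathcal R_t$ are both $O(h_nF_n)$. Dividing by $F_n$ gives the risk bound, and summing the stage lengths gives the sample bound. The last claim is immediate if $\delta<r_s^{-\alpha}$. Otherwise $\log(d/\delta)\lesssim\log d$, and it follows from (A.2). ∎

## D Proof of Theorem 3

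### D.1 Noise characterization

**Lemma 3.** *Fix $G$, a batch size $B\ge d$ and a clipping level with $\tau^2\in[\frac12,\frac32]\,\mathcal PB/\rho$. Put $E=\hat\Delta-\Delta$. Let $U,V$ be fixed matrices with $d$ rows and at most $p$ columns, with $U$ orthonormal.*

1. *$\|EU\|\le C_*\sqrt{\mathcal Pd/B}$ with probability at least $1-2d\exp(-\rho)$, where $C_*$ is absolute.*
2. *For $i\ge1$, $\|U^\top EV\|\le Ci\sqrt{\mathcal Pp/B}\,\|V\|$ with probability at least $1-2\exp(-ip)$.*

*Proof.* We may assume $\mathcal P>0$. For unit vectors $u,v$, put $h=u^\top Hv$. By (F1) and independence of the noise, $\mathbb E[e^2|h|^q]\le9\mathcal P(2q)^q$ for $q\ge1$. So for $q\ge2$,

$$\mathbb E|\operatorname{clip}(e)h|^q\le9\mathcal P\tau^{q-2}(2q)^q.$$

Let $U',V'$ be orthonormal with at most $s$ columns each. Apply (F4), with $6s$ in place of $s$, on two $1/4$-nets of size at most $9^s$. With probability at least $1-2\exp(-s)$,

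$$\|U'^\top(\hat\Delta-\mathbb E\hat\Delta)V'\|\le C\sqrt{\mathcal P/B}\,\big(\sqrt s+s/\sqrt\rho\big),\tag{D.1}$$

where $C$ is absolute.

For item 1, split the $d$ rows into $\lceil d/\rho\rceil$ blocks. Apply (D.1) to each with $s=\rho$, and sum the squared norms. Since $|e-\operatorname{clip}(e)|\le e^2/\tau$, the bias has norm at most $18\mathcal P/\tau\le C\sqrt{\mathcal Pd/B}$.

For item 2, take $s=ip$ and let $V'$ span the columns of $V$. Since $|e-\operatorname{clip}(e)|\le|e|^3/\tau^2$, the bias has norm at most $C\sqrt{\mathcal P}\rho/B$. This is $O(\sqrt{\mathcal Pp/B})$, because $\rho^2\le4pB$. ∎

Take $C_0=2C_*^2$, and let $E_n,E_n'$ be the errors of $\hat\Delta_n,\hat\Delta_n'$. Apply (F5), Lemma 3 and (F3), each time conditioning on everything drawn earlier. With probability at least $1-C\exp(-c\sqrt d)$,

$$\tfrac12d\mathcal P_n\le\nu_n\le\tfrac32d\mathcal P_n,\qquad \|E_nQ_n\|\vee\|E_n'\tilde Q_n\|\le\delta_n,\qquad \|Z_n\|\le3\sqrt d.\tag{D.2}$$

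After decreasing $c$, a union bound gives (D.2) for all $n\le n_{\max}:=\exp(c\sqrt d)$. We work on this event and with these $n$. They cover all sample sizes in the theorem.

### D.2 Feature recovery

Let $\mathcal S_n$ be the range of $Q_n$, and put

$$\Xi_n=E_n+\frac{\delta_n}{\sqrt d}Z_nQ_n^\top,\qquad A_n=\Psi+\delta_nI+\Xi_n.$$

Multiplying (3.2) on the right by $\delta_nI+\operatorname{diag}(g_n)$ gives $A_nQ_n$. Hence

$$\mathcal S_{n+1}=A_n\mathcal S_n,\qquad \|\Xi_nQ_n\|\le4\delta_n.\tag{D.3}$$

Suppose for now that $p<d$, and let $k=\lfloor p/4\rfloor\ge2r_s$.

**Lemma 4.** *There is a constant $M\ge32$ such that the following holds outside an event of probability $C\exp(-cp)$. Let $j\le k$ satisfy $\lambda_j>0$ and $\lambda_j\ge M\lambda_{k+1}$. Let $m$ be the first index with $\delta_m\le\lambda_j/M$. For every $n\ge m+L$, there is $V_n\in\mathbb R^{d\times j}$ with columns in $\mathcal S_n$ such that*

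$$(\theta_1,\dots,\theta_j)^\top V_n=I_j,\qquad \|V_n\|\le31.$$

*Proof.* Split the teacher eigenbasis into $U_1,U_2,U_3$, with indices in $[1,j]$, $(j,k]$ and $(k,d]$. Put $U=[U_1,U_2]$ and $\omega=\sqrt{p/d}$. Minimality of $m$ gives $\lambda_{k+1}\le\lambda_j/M\le2\delta_m$.

*Seeding.* Before drawing $Z_m$, choose an orthonormal $N\in\mathbb R^{p\times(p-k)}$ in the kernel of $U^\top(\Psi+\delta_mI+E_m)Q_m$. Then $\Gamma=U^\top Z_mN$ is standard Gaussian. By (F3), $s_{\min}(\Gamma)\ge\sqrt p/4$ except with probability $\exp(-cp)$. Define

$$V_{m+1}=\frac{\sqrt d}{\delta_m}A_mQ_mN\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}\binom{I_j}0.$$

Then $U_1^\top V_{m+1}=I$ and $U_2^\top V_{m+1}=0$. Since $\|U_3^\top A_mQ_m\|\le7\delta_m$, we also have $\|U_3^\top V_{m+1}\|\le28/\omega$.

*Propagation.* As long as the inverse exists, set

$$V_{n+1}=A_nV_n(U_1^\top A_nV_n)^{-1}.$$

This preserves $U_1^\top V_n=I$ and keeps the columns in $\mathcal S_n$. Write

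$$u_n=\|U_2^\top V_n\|,\qquad v_n=\|U_3^\top V_n\|,\qquad \varepsilon_n=\|U^\top\Xi_nV_n\|/\lambda_j.$$

The matrix $V_n$ is determined before update $n$. Lemma 3(2) and (F3) therefore give

$$\varepsilon_{m+i}\le\frac{C_1}M\,i\,2^{-i/L}\,\omega\,\|V_{m+i}\|,\tag{D.4}$$

except with probability $3\exp(-ip)$, where $C_1$ does not depend on $M$. Summed over $i\ge1$ and $j\le k$, all these exceptional probabilities total at most $C\exp(-cp)$.

We prove by induction on $i\ge1$ that

$$u_{m+i}\le1,\qquad v_{m+i}\le1+56\cdot2^{-i}/\omega.\tag{D.5}$$

The case $i=1$ was shown above. Assume (D.5) up to $n=m+i$. Since $\|V\|\le1+u+v$, (D.4) gives

$$\sum_{l=1}^i\varepsilon_{m+l}\le\frac{C_1}M\sum_{l\ge1}l\big(3\omega2^{-l/L}+56\cdot2^{-l}\big)\le\frac{C(\omega L^2+1)}M\le\frac12.$$

The last step holds for a large constant $M$, because $\omega L^2$ is bounded by an absolute constant.

It follows that $s_{\min}(U_1^\top A_nV_n)\ge(\lambda_j+\delta_n)(1-\varepsilon_n)>0$, so $V_{n+1}$ exists. Using $\lambda_{j+1}\le\lambda_j$, we get $u_{n+1}\le(u_n+\varepsilon_n)/(1-\varepsilon_n)$. Hence

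$$1+u_{n+1}\le\prod_{l=1}^i(1-\varepsilon_{m+l})^{-1}\le2.$$

By (D.3),

$$v_{n+1}\le\frac2{\lambda_j}\big[(\lambda_{k+1}+\delta_n)v_n+4\delta_n(2+v_n)\big]\le\frac{12v_n+16}M\le\frac{v_n+1}2.$$

This proves (D.5). For $i\ge L$, we have $2^{-i}\le\omega^2/2$, so $\|V_{m+i}\|\le31$. ∎

Put $\bar\delta_n=\delta_n\vee\lambda_{k+1}$, and let $\Pi$ be the orthogonal projector onto $\mathcal S_{n+1}$. We claim that

$$\|(I-\Pi)\Psi\|\le C\bar\delta_n.\tag{D.6}$$

Let $j\le k$ be the number of eigenvalues that are at least $2M\bar\delta_n$. If $j=0$, the claim is immediate. Otherwise $2\delta_n\le\lambda_j/M$, so $n\ge m+L$ and Lemma 4 applies. Write $\Psi=U_1\Lambda_1U_1^\top+\Psi_{>j}$. The columns of

$$A_nV_n=U_1\Lambda_1+(\Psi_{>j}+\delta_nI+\Xi_n)V_n$$

lie in $\mathcal S_{n+1}$. Hence $\|(I-\Pi)U_1\Lambda_1\|\le31(\lambda_{j+1}+5\delta_n)$, which proves (D.6).

If $p=d$, then $\Pi=I$, and (D.6) holds with $\bar\delta_n:=\delta_n$.

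### D.3 The risk after each update

**Lower bound.** Part 3 diagonalizes $\tilde Q_n^\top(\Psi+E_n')\tilde Q_n$. Interlacing and (D.2) give $-\delta_n\le b_i\le\lambda_i+\delta_n$. Thus $g_{n+1,i}\le(\lambda_i-\delta_n)_+$ for $i\le r_s$, and the other eigenvalues of $G_{n+1}$ vanish. The Hoffman–Wielandt inequality gives $\mathcal R(G_{n+1})\ge\mathcal D(\delta_n)$.

**Upper bound.** Let $\hat G$ be the output of part 3 without the restriction $i\le r_s$. By (D.6),

$$\|\hat G-\Psi\|\le\|\hat G-\Pi\Psi\Pi\|+2\|(I-\Pi)\Psi\|\le3\delta_n+C\bar\delta_n.$$

Let $h=\#\{i:\lambda_i\ge\bar\delta_n\}$. If $\bar\delta_n=\delta_n$, then $\operatorname{rank}\hat G\le h$. Otherwise $h\ge k+1$, and $\operatorname{rank}\hat G\le p\le4h$.

Write $\Psi_{\le h}=\Psi-\Psi_{>h}$. In both cases, $\hat G-\Psi_{\le h}$ has rank at most $5h$ and norm $O(\bar\delta_n)$. Therefore

$$\|\hat G-\Psi\|_F^2\lesssim\sum_i(\lambda_i\wedge\bar\delta_n)^2\le2\mathcal D(\delta_n).$$

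When $\bar\delta_n=\lambda_{k+1}$, the last step uses $k\ge2r_s$, which bounds the sum by $2\sum_{i>r_s}\lambda_i^2$.

Since $G_{n+1}$ is a best rank-$r_s$ approximation of $\hat G$,

$$\|G_{n+1}-\Psi\|_F\le2\|\hat G-\Psi\|_F+\|\Psi_{>r_s}\|_F\lesssim\sqrt{\mathcal D(\delta_n)}.$$

Finally, $\mathcal D(\delta_{n+1})\le\mathcal D(\delta_n)\le4\mathcal D(\delta_{n+1})$ and $\mathcal R(G_0)=\mathcal D(1)$. So for all $n\le n_{\max}$,

$$\mathcal D(\delta_n)\le\mathcal R(G_n)\le C\mathcal D(\delta_n).\tag{D.7}$$

### D.4 Characterization of the learning rate

By (D.2) and (D.7), $B_n\asymp df(\delta_n)$. This proves item 2.

The inverse function of $\delta_*$ is

$$\mathcal I(\delta)=\int_\delta^1f(u)\frac{du}u.$$

The function $f$ is nonincreasing and satisfies $f(u/2)\le4f(u)$. Hence $\mathcal I(\delta_{n+1})-\mathcal I(\delta_n)\asymp f(\delta_n)/L$. The number of samples used before update $n$ is therefore

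$$t_n=\sum_{l<n}(d+2B_l)\asymp dL\,\mathcal I(\delta_n).$$

For $t_n\le t<t_{n+1}$, this gives $\delta_*(C\bar t)\le\delta_n\le2\delta_*(\bar t/C)$. Substituting into (D.7) proves item 1. ∎

## E Remaining Proofs

**Proof of Corollary 1.** For a power law and $u\le1$, we have $\sum_j(\lambda_j\wedge u)^2\lesssim u^{2-1/\alpha}$. Let $\delta=\delta_*(\bar t/C)$. If $\delta^{2-1/\alpha}\le\sum_{j>r_s}\lambda_j^2$, the upper bound follows at once. Otherwise $f(u)\lesssim\sigma^2u^{-2}+u^{-1/\alpha}$ on $[\delta,1]$. Integrating gives $\bar t\lesssim\sigma^2\delta^{-2}+\delta^{-1/\alpha}$, and (A.2) applies.

For the lower bound, put $\kappa=\mathcal K(\bar t)\le r$ and $u=\kappa^{-\alpha}$. Then

$$\mathcal D(u)\gtrsim\kappa^{1-2\alpha}+\sum_{j>r_s}\lambda_j^2,\qquad f(u)\gtrsim\sigma^2\kappa^{2\alpha}+\kappa\ge\bar t.$$

Thus $\mathcal I(u/A)\ge c\bar t\log A$ for $A\ge1$. For a large constant $A$, this gives $\delta_*(C\bar t)\ge u/A$, and we use $\mathcal D(u/A)\ge A^{-2}\mathcal D(u)$. The learning-rate formula follows from $\mathcal D(\lambda_j)\asymp j^{1-2\alpha}$ for $j\le r\wedge r_s$.

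For item 2, $f(u)\le(2+\sigma^2)/u^2$ gives $\delta_*(s)^2\le(2+\sigma^2)/(2s)$.

For item 3, $\mathcal D(u)\le ru^2$ gives $\delta_*(s)\le\exp(-s/(r+1))$. ∎

**Proof of Proposition 1.** Let $h=\lfloor d/2\rfloor$ and $\mu_j=\lambda_j\wedge\sigma\sqrt{d/t}$. Draw $A$ uniformly from $\{\pm d^{-1/2}\}^{(d-h)\times h}$, and set

$$\Psi_A=c_1\binom IA\operatorname{diag}(\mu_1,\dots,\mu_h)\binom IA^{\!\top}.$$

We have $\|A\|\le C$ with probability at least $1-2\exp(-d)$ (Vershynin, 2018, Theorem 4.4.5). For small $c_1$, the teacher $\Psi_A$ is then admissible.

Flipping one entry in column $j$ of $A$ changes $\Psi_A$ by at most $6c_1\mu_j/\sqrt d$ in Frobenius norm. The Kullback–Leibler divergence between the two data laws is at most $18c_1^2\le1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Guess each sign from the corresponding entry of $\hat\Psi$. A wrong guess contributes at least $c_1^2\mu_j^2/d$ to the squared error. Let $S$ be the sum of these weights over all entries, so that $S\gtrsim\sum_{j\le d}\mu_j^2$. The total weight of wrong guesses lies in $[0,S]$ and has mean at least $S/4$. It is therefore at least $S/8$ with probability at least $1/7$. Discarding the inadmissible $A$ leaves probability at least $1/8$, so some admissible teacher attains this bound. ∎
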